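\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\title{Vocabulary In-Context Learning in Transformers:\\ A Short Proof of Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer with fixed weights can be steered toward a target function by its context. Ma, Xu and Cai showed that a single layer has this universal approximation property (UAP) even when the context comes from a finite vocabulary, provided that positional encoding makes the encoded tokens dense. Their proof combines the UAP of feed-forward networks, Kronecker's theorem, a perturbation estimate and an allocation of positions to neurons. We give a short proof whose only cited result is the density of polynomials. It rests on two observations: the functions that can be approximated from arbitrarily late positions are closed under addition, and an identity of one-variable calculus turns neurons into monomials. The proof covers every activation that is continuous and non-polynomial on some interval. Among activations with finitely many discontinuities, the theorem holds for no others.
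\end{abstract}

\section{Introduction}

In in-context learning (ICL), the weights of a Transformer stay fixed and the task is specified by the input \cite{Brown}. Approximation theory then asks whether a suitable context can bring the output close to any continuous function, that is, whether the model has the universal approximation property (UAP). When the tokens are arbitrary vectors, they can store real parameters. In vocabulary in-context learning (VICL) the tokens come from a finite set, and this freedom is lost.

Ma, Xu and Cai \cite{MXC} proved that positional encoding restores it. Their main theorem \cite[Theorem~7]{MXC} gives the UAP for a single-layer Transformer whose encoded tokens are dense and whose labels may have the entries $1,-1,\sqrt2,0$. Their proof starts from a feed-forward neural network (FNN) supplied by the theorem of Leshno et al.\ \cite{LLPS}. It rounds the output weights by Kronecker's theorem, bounds the effect of perturbing the parameters, and assigns disjoint sets of positions to each label, neuron and output coordinate. We know of no other proof.

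We study the set of all approximable functions instead of converting one network into a context. The closure properties of this set take the place of the estimates and the allocation, and neither of the two classical theorems has to be quoted.

\subsection{Contributions}

\begin{enumerate}
\item We give a short, self-contained proof of the main theorem of \cite{MXC} (Theorem~\ref{thm:main}). The same two lemmas yield its versions for ReLU and exponential activations under weaker density conditions (Theorem~\ref{thm:local}). The results hold whether or not the query receives a positional encoding.
\item We clarify the hypothesis on the activation. The standing assumption of \cite[Section~2.2]{MXC} and the proof there require continuity, while the statement of the theorem says ``piecewise continuous''. Theorem~\ref{thm:main} contains the whole continuous case and many discontinuous ones. Without the standing assumption the statement is false, already for the Heaviside function (Proposition~\ref{prop:jump}).
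\item We also reprove the failure of the UAP without positional encoding, by one linear dependence that covers element-wise and softmax activations together (Proposition~\ref{prop:nope}).
\end{enumerate}

\subsection{Related Works}

\paragraph{Universal approximation property.}
After the results for sigmoidal activations \cite{Cybenko,HSW}, Leshno et al.\ \cite{LLPS} showed that a continuous activation gives the UAP for FNNs exactly when it is not a polynomial. Pinkus \cite{Pinkus} surveys the subject, including versions with biases restricted to an interval, and Chong \cite{Chong} gives an algebraic proof. The idea of producing monomials by differentiating with respect to the weights comes from \cite{LLPS,Pinkus}, where the activation is first mollified. Our Lemma~\ref{lem:mono} is a variant that uses averages over an interval (Steklov means) and Fr\'echet's characterization of polynomials by finite differences \cite{Frechet}. It needs no smooth kernels, distributions or category argument.

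\paragraph{UAP of ICL.}
Transformers with adjustable weights are treated by Yun et al.\ \cite{Yun} and, more recently, by de Feo \cite{deFeo}. Petrov et al.\ \cite{Petrov} and Hsu and Lai \cite{HsuLai} fix the weights and use real-valued prompts. The finite-vocabulary setting is that of \cite{MXC}. We keep three ideas from that paper: a token acts as a neuron, a zero label switches a position off, and repeated labels add up to approximate a real coefficient.

\paragraph{Sums over tails.}
Intersecting the closures of the sets of finite sums from the tails of a sequence is a familiar device in work on the L\'evy--Steinitz theorem; see \cite{Banaszczyk}. Lemma~\ref{lem:tail} applies it to the positions of a context.

\subsection{Outline}

Section~\ref{sec:2} describes the model. Section~\ref{sec:3} states the negative results, and Section~\ref{sec:4} states the main theorem and explains its proof. Section~\ref{sec:5} concludes. The complete proof of the main theorem is in Appendix~\ref{app:C} and depends only on Section~\ref{sec:2}.

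\section{Background Materials}\label{sec:2}

\subsection{Notations}

We use the model of \cite{MXC}. Table~\ref{tab:1} in Appendix~\ref{app:A} lists the main symbols.

\paragraph{Input and vocabulary.}
The vocabulary is a finite set $\cV=\cV_x\times\cV_y\subset\R^{d_x}\times\R^{d_y}$. A context $(X,Y)$ consists of any finite number $n$ of tokens $(x^{(j)},y^{(j)})\in\cV$, and we call $y^{(j)}$ the label at position $j$. A query $x\in\R^{d_x-1}$ enters as $\tilde x=(x,1)$, so the input is
\[
Z=\begin{bmatrix}x^{(1)}&\cdots&x^{(n)}&\tilde x\\ y^{(1)}&\cdots&y^{(n)}&0\end{bmatrix}.
\]

\paragraph{Transformers.}
Fix square matrices $Q,K,V$ of size $d_x+d_y$, and let $M=\operatorname{diag}(I_n,0)$. The output $\mathrm T^\sigma_*(\tilde x;X,Y)$ consists of the last $d_y$ entries of the last column of
\[
Z+VZM\,\sigma\big((QZ)^\top KZ\big).
\]
Here $\sigma:\R\to\R$ acts element-wise. In Proposition~\ref{prop:nope} we also allow the column-wise softmax. The outputs of all contexts form the class $\cT^\sigma_*$.

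\paragraph{Positional encoding.}
A positional encoding is a fixed sequence $\cP^{(j)}=(\cP_x^{(j)},\cP_y^{(j)})$, $j\ge1$, whose $j$-th term is added to the $j$-th token. We always take $\cP_y=0$. The output and its class are now written $\mathrm T^\sigma_{*,\cP}$ and $\cT^\sigma_{*,\cP}$, and
\[
S=\{v+\cP_x^{(j)}: v\in\cV_x,\ j\ge1\}.
\]
The query becomes $\tilde x+p$ for an offset $p$. The definitions in \cite{MXC} have $p=\cP_x^{(n+1)}$ (\emph{encoded query}), while the computations there have $p=0$ (\emph{plain query}). We treat both conventions.

\subsection{Universal Approximation Property}

A class has the UAP if, for every compact $\cK\subset\R^{d_x-1}$, every continuous $f:\cK\to\R^{d_y}$ is a uniform limit on $\cK$ of members of the class. Only the context may depend on $f$ and on the accuracy. The matrices are subject to the same condition as in \cite{MXC}.

\begin{assumption}\label{ass:1}
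With respect to the splitting $\R^{d_x}\times\R^{d_y}$,
\[
Q=\begin{bmatrix}B&0\\0&0\end{bmatrix},\qquad
K=\begin{bmatrix}C&0\\0&0\end{bmatrix},\qquad
V=\begin{bmatrix}D&E\\0&U\end{bmatrix},
\]
where $B$, $C$ and $U$ are invertible.
\end{assumption}

The one approximation result that we quote is the Weierstrass theorem: for compact $\cK\subset\R^{d}$, the polynomials are dense in $C(\cK)$ in the uniform norm.

\subsection{Feed-forward Neural Networks and Transformers}

Let $\cA$ be the $d_x$-dimensional space of affine functions $u(x)=w\cdot x+b$ on $\R^{d_x-1}$. It contains the constants and the coordinate functions $x_i$. We write $\sigma(u)$ for the neuron $x\mapsto\sigma(u(x))$. Define a linear map $\Phi_p:\R^{d_x}\to\cA$ by
\[
\Phi_p(s)(x)=s^\top B^\top C(\tilde x+p).
\]
Suppose that Assumption~\ref{ass:1} holds. If the last coordinate $p_{d_x}$ is not $-1$, the vectors $\tilde x+p$ span $\R^{d_x}$, so $\Phi_p$ is injective and hence an isomorphism. The lower block of $VZM$ is $[\,UY\ \ 0\,]$ and the query has label $0$, so
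\begin{equation}\label{eq:out}
\mathrm T^\sigma_{*,\cP}(\tilde x;X,Y)=U\sum_{j=1}^n y^{(j)}\sigma\big(u_j(x)\big),
\qquad u_j=\Phi_p\big(x^{(j)}+\cP_x^{(j)}\big).
\end{equation}
Thus each position offers finitely many neurons, and a context uses at most one of them.

\section{The Non-Universal Approximation Property in Two Cases}\label{sec:3}

Without positional encoding, all positions offer the same neurons. These cannot produce every pattern of signs on $\#\cV+1$ points, and the positive denominator of softmax does not change signs. This recovers \cite[Theorem~6]{MXC}.

\begin{proposition}\label{prop:nope}
Let $Q,K,V$ be arbitrary, and let $\sigma$ be element-wise or softmax. On every infinite compact set $\cK\subset\R^{d_x-1}$, some continuous function has uniform distance at least $1$ from $\cT^\sigma_*$.
\end{proposition}

A second obstruction survives positional encoding. If no two neurons jump at the same point, their jumps cannot cancel, and a finite set of labels cannot make them small.

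\begin{proposition}\label{prop:jump}
Suppose that $\sigma$ has a finite set $\Gamma$ of discontinuities and is a polynomial on each component of $\R\setminus\Gamma$. Then there is a Transformer satisfying Assumption~\ref{ass:1}, with $d_x=2$, $d_y=1$, $\cV_y=\{1,-1,\sqrt2,0\}$, $\cP_y=0$ and $S$ dense in $\R^2$, for which $\cT^\sigma_{*,\cP}$ lacks the UAP under both query conventions.
\end{proposition}

For the Heaviside activation, every output of this Transformer has distance at least $1/2$ from $f(x)=x$ on $[0,1]$. Both propositions are proved in Appendix~\ref{app:B}.

\section{The Universal Approximation Property of $\cT^\sigma_{*,\cP}$}\label{sec:4}

We now state the main theorem. The case $I=\R$ is \cite[Theorem~7]{MXC} under that paper's standing assumption of continuity.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:1} hold, and suppose that the restriction of $\sigma:\R\to\R$ to some open interval $I$ is continuous and is not a polynomial. Suppose that $S$ is dense in $\R^{d_x}$, that $\{1,-1,\sqrt2,0\}^{d_y}\subset\cV_y$, and that $\cP_y=0$. Then, under either query convention, $\cT^\sigma_{*,\cP}$ has the UAP: for every compact $\cK\subset\R^{d_x-1}$, continuous $f:\cK\to\R^{d_y}$ and $\varepsilon>0$, some context $(X,Y)$ from $\cV$ satisfies
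\[
\big\|\mathrm T^\sigma_{*,\cP}(\tilde x;X,Y)-f(x)\big\|<\varepsilon\qquad\text{for all }x\in\cK.
\]
\end{theorem}

The proof is in Appendix~\ref{app:C}. To see the idea, take $I=\R$, $d_y=1$, $U=1$ and a plain query. The sum of two outputs need not be an output, because the two contexts may compete for a position. We therefore consider the set $G$ of continuous functions that can be approximated using only positions beyond $N$, \emph{for every} $N$. This set is closed under addition, since the second context can begin where the first one ends. It is also closed under uniform limits, and density puts $-\sigma(u)$ and $\sqrt2\,\sigma(u)$ in it for every $u\in\cA$. It follows that $G$ contains the closed linear span $L$ of all neurons.

Next, put $\Delta_h\sigma(t)=\sigma(t+h)-\sigma(t)$. Integrating a neuron in its bias and differentiating in a weight gives
\[
\frac{\partial}{\partial w_i}\int_0^h\sigma(w\cdot x+b+s)\,ds=x_i\,(\Delta_h\sigma)(w\cdot x+b),
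\]
for which continuity of $\sigma$ is enough. Repeating the operation and setting $w=0$ shows that $L$ contains $x^\alpha\,\Delta_h^{|\alpha|}\sigma(b)$. Since $\sigma$ is not a polynomial, the constant factor is nonzero for some $h$ and $b$. So $L$ contains every polynomial, and $L=C(\cK)$.

Both arguments work inside an open set of parameters. They therefore also give \cite[Theorem~8]{MXC}, in which the positional encoding may be bounded.

\begin{theorem}\label{thm:local}
In Theorem~\ref{thm:main}, it suffices that $S$ be dense in $[-1,1]^{d_x}$ when $\sigma=\operatorname{ReLU}$, and that $S$ be dense in some open ball when $\sigma=\exp$.
\end{theorem}

\begin{remark}
An activation with finitely many discontinuities satisfies the hypothesis of either Theorem~\ref{thm:main} or Proposition~\ref{prop:jump}. For such activations, the condition on $\sigma$ in Theorem~\ref{thm:main} is therefore necessary and sufficient for the UAP of all Transformers that meet the other hypotheses.
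\end{remark}

\section{Conclusion}\label{sec:5}

The UAP of VICL with dense positional encoding follows from the additivity of approximation by late positions, one calculus identity and the Weierstrass theorem. The same argument gives the ReLU and exponential refinements and allows the query to be encoded.

Like the original proof, ours gives no bound on the length of the context, and it does not establish the UAP for softmax attention. We have also not classified the activations that have infinitely many discontinuities and are polynomial on every interval of continuity.

\appendix

\section{Table of Notations}\label{app:A}

\begin{table}[h]
\centering
\caption{Notations}\label{tab:1}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\cV_x\times\cV_y$, $\cP$, $S$ & Vocabulary, positional encoding, encoded $x$-tokens.\\
$\cT^\sigma_*$, $\cT^\sigma_{*,\cP}$ & Outputs without and with positional encoding.\\
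$\tilde x+p$ & The query $(x,1)$ with offset $p$.\\
$\cA$ & Affine functions on $\R^{d_x-1}$.\\
$\Phi_p(s)$ & Attention score of the encoded token $s$, as an element of $\cA$.\\
$L(\Omega)$ & Closed linear span in $C(\cK)$ of the neurons $\sigma(u)$, $u\in\Omega$.\\
$\Delta_h^k$ & Forward difference of order $k$ and step $h$.\\
$x^\alpha$, $|\alpha|$ & A monomial and its degree.\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs for Section~\ref{sec:3}}\label{app:B}

\subsection{Proof of Proposition~\ref{prop:nope}}

We use the standard bound on the sign patterns of a finite-dimensional function space \cite{Dudley}.

\begin{proof}
Let $N=\#\cV$. Let $W$ be the span of the $N$ functions $x\mapsto\sigma\big((Qz)^\top K(\tilde x,0)\big)$, $z\in\cV$, with $\exp$ in place of $\sigma$ in the softmax case. The first coordinate of any output is a positive function times some $g\in W$.

Take distinct points $\xi_0,\dots,\xi_N\in\cK$. Since $\dim W\le N$, there is a vector $c\neq0$ with $\sum_i c_i g(\xi_i)=0$ for all $g\in W$. Choose a continuous $f$ whose first coordinate equals $\operatorname{sign}c_i$ at each $\xi_i$. An output at distance less than $1$ from $f$ would have $c_i g(\xi_i)>0$ whenever $c_i\ne0$, a contradiction.
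\end{proof}

\subsection{Proof of Proposition~\ref{prop:jump}}

\begin{proof}
Take $B=C=I_2$, $U=1$ and $\cV_x=\{0\}$. Enumerate the open rectangles with rational corners, and choose $\cP_x^{(j)}=(w_j,b_j)$ in the $j$-th one, so that $S$ is dense. Choose each coordinate transcendental over the field generated by $\Gamma$ and the earlier coordinates; this excludes only countably many values. By \eqref{eq:out}, an output has the form
\[
g(x)=\sum_{j=1}^n y^{(j)}\sigma\big(w_j(x+\gamma)+\beta b_j\big),
\]
where $(\gamma,\beta)$ is $(0,1)$ or $(w_{n+1},1+b_{n+1})$. If $y^{(j)}\neq0$, the $j$-th term is discontinuous exactly at the points $(t-\beta b_j)/w_j-\gamma$ with $t\in\Gamma$. Two terms $i\ne j$ share no such point, since $w_j(t'-\beta b_i)=w_i(t-\beta b_j)$ with $t,t'\in\Gamma$ would be a nontrivial algebraic relation among the coordinates.

Let $r$ bound the degrees of the pieces of $\sigma$, and let $f(x)=x^{r+1}$ on $[0,1]$. If some term is discontinuous at a point of $(0,1)$, all the other terms are continuous there. Nonzero labels have absolute value at least $1$, so the oscillation of $g$ at that point is at least $\omega>0$, the least oscillation of $\sigma$ at a point of $\Gamma$. Hence $\sup|g-f|\ge\omega/2$. Otherwise $g$ is a polynomial of degree at most $r$ on $(0,1)$, and $\sup|g-f|$ is at least the positive distance from $f$ to the space of such polynomials. Neither bound depends on the context.
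\end{proof}

\section{Proofs for Section~\ref{sec:4}}\label{app:C}

Fix a compact set $\cK\subset\R^{d_x-1}$ and an open interval $I$ on which $\sigma$ is continuous. Let $\Omega\subset\cA$ be an open set whose members map $\cK$ into $I$. For the original theorem one can read $I=\R$ and $\Omega=\cA$ throughout. Since $\sigma$ is uniformly continuous on compact subintervals of $I$, the map $u\mapsto\sigma(u)$ is continuous from $\Omega$ to $C(\cK)$. Let $L(\Omega)$ be the closed linear span of its image.

\subsection{Two Lemmas}

\begin{lemma}\label{lem:tail}
Let $A_1,A_2,\dots$ be finite, possibly empty, subsets of $\Omega$ whose union is dense in $\Omega$. Then every element of $L(\Omega)^{d_y}$ is a uniform limit of sums
\begin{equation}\label{eq:sum}
\sum_{j\in J}y^{(j)}\sigma(u_j),\qquad J\subset\mathbb N^+\text{ finite},\quad u_j\in A_j,\quad y^{(j)}\in\{-1,\sqrt2,0\}^{d_y}.
\end{equation}
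\end{lemma}

\begin{proof}
Let $H_N$ be the set of sums \eqref{eq:sum} whose indices all exceed $N$, and let $G=\bigcap_{N\ge0}\overline{H_N}$, a closed subset of $C(\cK)^{d_y}$.

The set $G$ is closed under addition. Indeed, given $g,g'\in G$ and $N$, approximate $g$ by a sum in $H_N$. Take $N'\ge N$ beyond its indices, and approximate $g'$ by a sum in $H_{N'}$. The two sums add up to an element of $H_N$.

Let $u\in\Omega$, and let $e$ be a standard basis vector of $\R^{d_y}$. Each set $\bigcup_{j>N}A_j$ is dense in $\Omega$, because only finitely many points have been removed. So $G$ contains $-e\,\sigma(u)$ and $\sqrt2\,e\,\sigma(u)$, and hence $a\,e\,\sigma(u)$ for all $a=q\sqrt2-l$ with integers $q,l\ge0$. These numbers are dense in $\R$: by the binomial theorem they include all positive integer multiples of the numbers $-(1-\sqrt2)^m$, which alternate in sign and tend to $0$. Thus $a\,e\,\sigma(u)\in G$ for every real $a$. Taking sums and limits gives $L(\Omega)^{d_y}\subset G\subset\overline{H_0}$.
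\end{proof}

\begin{lemma}\label{lem:mono}
Let $h>0$ and $|\alpha|=k$. If $u+s\in\Omega$ for all $s\in[0,kh]$, then $x^\alpha\,(\Delta_h^k\sigma)(u)\in L(\Omega)$.
\end{lemma}

\begin{proof}
The case $k=0$ is the definition of $L(\Omega)$. Assume the claim for $x^\alpha$; we prove it for $x_ix^\alpha$. Put $\tau=\Delta_h^k\sigma$, and suppose that $u+s\in\Omega$ for all $s\in[0,(k+1)h]$. Since $\Omega$ is open, the same holds with $u+\delta x_i$ in place of $u$ for all small $\delta>0$. For such $\delta$ we have, on $\cK$,
\begin{equation}\label{eq:id}
\frac1\delta\int_0^h\big[\tau(u+\delta x_i+s)-\tau(u+s)\big]\,ds
=x_i\int_0^1(\Delta_h\tau)(u+t\delta x_i)\,dt.
\end{equation}
Indeed, if $R$ is an antiderivative of $\tau$ on the interval $I\cap(I-kh)$, both sides equal
\[
\delta^{-1}\big[R(u+\delta x_i+h)-R(u+\delta x_i)-R(u+h)+R(u)\big].
\]
Multiply \eqref{eq:id} by $x^\alpha$. The integrand on the left is then continuous in $s$ with values in $L(\Omega)$, by induction. So the left side, a uniform limit of Riemann sums, lies in $L(\Omega)$. As $\delta\to0$, the right side tends uniformly to $x_ix^\alpha(\Delta_h^{k+1}\sigma)(u)$.
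\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\Omega=\{u\in\cA:u(\cK)\subset I\}$, which is open.

\medskip\noindent\textbf{Step (1): $L(\Omega)=C(\cK)$.}
For each $k\ge0$ there are $b$ and $h>0$ with $[b,b+kh]\subset I$ and $\Delta_h^k\sigma(b)\ne0$. Otherwise $\sigma$ would agree on each grid $I\cap2^{-m}\mathbb Z$ with a polynomial of degree less than $k$. The grids are nested, so this polynomial would be the same for all large $m$, and it would equal $\sigma$ on $I$ by continuity. Lemma~\ref{lem:mono}, applied to the constant function $u=b$, now puts every monomial of degree $k$ in $L(\Omega)$. The Weierstrass theorem gives $L(\Omega)=C(\cK)$.

\medskip\noindent\textbf{Step (2): The context.}
Fix an offset $p$ with $p_{d_x}\neq-1$. Since $\Phi_p$ is an isomorphism, the finite sets $A_j=\Omega\cap\Phi_p(\cV_x+\cP_x^{(j)})$ have dense union in $\Omega$. Lemma~\ref{lem:tail}, applied to $U^{-1}f$, gives a sum $g$ of the form \eqref{eq:sum} with $\sup_{\cK}\|Ug-f\|<\varepsilon$. At each position $j\in J$, place a token that yields $u_j$ and has label $y^{(j)}$. Fill all other positions with tokens of label $0$. By \eqref{eq:out}, the output with offset $p$ is $Ug$ for every length $n$ such that $J\subset\{1,\dots,n\}$. Taking $p=0$ proves the theorem for the plain query, which is the case computed in \cite{MXC}.

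\medskip\noindent\textbf{Step (3): The encoded query.}
Choose $s\in\R^{d_x}$ with $(s-v)_{d_x}\ne-1$ for all $v\in\cV_x$. Since $S$ is dense and $\cV_x$ is finite, there are $v\in\cV_x$ and $n_m\to\infty$ with $v+\cP_x^{(n_m+1)}\to s$. Apply Step~(2) with $p=s-v$, and use the lengths $n_m$. The true offsets $\cP_x^{(n_m+1)}$ tend to $p$, so the score at each of the finitely many positions $j\in J$ tends to $u_j\in\Omega$. The outputs therefore tend uniformly to $Ug$, and their error is less than $\varepsilon$ for large $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Let $O$ be the open cube $(-1,1)^{d_x}$ or the given ball. Take $p=0$ for the plain query. For the encoded query, choose $p$ as in Step~(3), with $s\in O$. Put $I=\R$ and $\Omega=\Phi_p(O)$. Then $\Omega\cap\Phi_p(S)$ is dense in $\Omega$, so Steps~(2) and~(3) apply once we know that $L(\Omega)=C(\cK)$.

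For ReLU, $\Omega$ is a neighborhood of $0$, so it contains the constants in some interval $(-c,c)$. ReLU is not a polynomial on that interval, and the argument of Step~(1) applies there.

For the exponential, fix $u\in\Omega$. Since $\Delta_h^k\exp=(\mathrm e^h-1)^k\exp$, Lemma~\ref{lem:mono} with small $h$ gives $x^\alpha\mathrm e^{u}\in L(\Omega)$ for every $\alpha$. For $\varphi\in C(\cK)$, approximating $\varphi\,\mathrm e^{-u}$ by polynomials, as in \cite{MXC}, shows that $\varphi\in L(\Omega)$.
\end{proof}

\end{document}
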